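\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\def\<{\langle}
\def\>{\rangle}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\sT{{\sf T}}
\def\normal{{\sf N}}
\def\hv{\widehat{v}}
\def\hx{\widehat{x}}
\def\hy{\widehat{y}}
\def\de{\mathrm{d}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}

\title{Contextual Stochastic Block Models:\\ An Elementary Proof of the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the weak recovery threshold of Deshpande, Montanari, Mossel and Sen for a sparse graph with high-dimensional node covariates. Above the threshold, we try every labeling of a small set of nodes, run a bounded number of linear updates from each, and choose among the results using data that the updates never read. The analysis needs only the law of large numbers and the inequalities of Chebyshev and Chernoff. It holds at every fixed average degree and in the Gaussian version of the model. A separate short argument recovers the guarantee for the spectral estimator in the Gaussian model.
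\end{abstract}

\section{Introduction}

Many clustering problems come with two kinds of data. In a citation network, for instance, the subject of an article is reflected both in its links and in the words it uses. Each source may be too noisy to be useful alone, and one would like to know when the two together reveal something about the clusters.

Deshpande, Montanari, Mossel and Sen \cite{DMMS18} made this question precise with the \emph{contextual stochastic block model}. It has a graph signal strength $\lambda$, a covariate signal strength $\mu$, and an aspect ratio $\gamma$. Their main theorem states that, in the limit of large degrees, recovery better than chance becomes possible at $\lambda^2+\mu^2/\gamma=1$.

The hard direction is recovery above the threshold, and the difficulty lies in getting started. Linear message passing amplifies a small correlation with the truth by a constant factor per step. A random start has correlation of order $n^{-1/2}$, so one seems to need control of order $\log n$ steps, or of an extreme eigenvalue. For an information-theoretic statement, neither is needed. One can afford to try \emph{all} labelings of a small constant fraction of the nodes. One of them is correct, and from that one a bounded number of steps suffices. This leads to the following contributions.

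\begin{description}
\item[Elementary proof:] We prove the threshold by moment computations for sums of independent variables and a union bound. We use no random matrix theory, universality theorem, information identity, coupling with trees, or enumeration of walks.
\item[Every degree:] The argument applies directly to the sparse graph. It therefore has no large-degree error term, and it includes the critical case.
\item[Spectral estimator:] For the Gaussian model, \cite{DMMS18} also shows that a particular eigenvector achieves the threshold. We reprove this with an explicit test vector. The main theorem does not depend on this part.
\end{description}

Section \ref{sec:results} states the results and Section \ref{sec:related} discusses earlier work. Section \ref{sec:mp} defines the estimator, and Section \ref{sec:overview} outlines the proofs. The complete proofs are in Appendices \ref{app:main} and \ref{app:spectral}.

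\section{Model and main results}\label{sec:results}

Let $v$ be uniform in $\{\pm1\}^n$, and let $u\sim\normal(0,I_p/p)$ be independent of $v$. Fix $d>0$, $|\lambda|\le\sqrt d$ and $\mu\ge0$. In the \emph{graph model} we observe an adjacency matrix $A^G$ and a $p\times n$ matrix $B$. Given $(v,u)$, their entries are independent up to the symmetry of $A^G$, with
\begin{align}
\P(A^G_{ij}=1\mid v,u)=\frac{d+\lambda\sqrt d\,v_iv_j}{n}\quad(i<j),\qquad
B_{ai}\sim\normal\Big(\sqrt{\frac\mu n}\,u_av_i,\ \frac1p\Big).
\end{align}
In the \emph{Gaussian model}, $A^G$ is replaced by a symmetric matrix $A$ with
\begin{align}
A_{ij}\sim\normal\Big(\frac{\lambda v_iv_j}{n},\ \frac{1+\mathbf 1_{i=j}}{n}\Big)\quad(i\le j).
\end{align}
Throughout, $n,p\to\infty$ with $n/p\to\gamma\in(0,\infty)$, the parameters are known, and
\[
\kappa=\lambda^2+\mu^2/\gamma .
\]
An \emph{estimator} is a function $\hv\in\mathbb R^n$ of the data with $\|\hv\|=\sqrt n$. Its \emph{overlap} is $|\<\hv,v\>|/n$. We write $o_P(1)$ for a term tending to zero in probability, and `with high probability' means with probability tending to one.

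The result to be reproved is the following.

\begin{theorem}[{\cite[Theorem 4]{DMMS18}}]\label{thm:source}
Consider the graph model, with limits as $n\to\infty$ taken in probability. If $\kappa<1$, every estimator has limiting overlap at most $o_d(1)$. If $\kappa>1$, some estimator has limiting overlap at least $\eps-o_d(1)$, where $\eps>0$ does not depend on $d$. Here $o_d(1)\to0$ as $d\to\infty$.
\end{theorem}

We prove it with both error terms equal to zero.

\begin{theorem}\label{thm:main}
Consider either the graph model or the Gaussian model.
\begin{enumerate}
\item[(i)] If $\kappa\le1$, the overlap of every estimator tends to zero in probability.
\item[(ii)] If $\kappa>1$, there is an estimator whose overlap is at least $\eps$ with high probability. The constant $\eps=\eps(\lambda,\mu,\gamma)>0$ does not depend on $d$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} also gives the Gaussian threshold of \cite[Theorem 6]{DMMS18}. The remaining assertion of that theorem concerns a specific estimator. For $\lambda>0$, set
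\begin{align}
b=\frac{2\mu}{\lambda\gamma},\qquad M(\xi)=A+\frac{b^2}{2\xi}B^\sT B+\frac\xi2I_n ,
\end{align}
and let $\xi_*$ minimize $\lambda_{\max}(M(\xi))$ over $\xi>0$. (If $\mu=0$, the eigenvectors do not depend on $\xi$, and we take $\xi_*=1$.)

\begin{theorem}[{\cite[Theorem 6, part 2]{DMMS18}}]\label{thm:spectral}
In the Gaussian model with $\lambda>0$ and $\kappa>1$, let $\hv$ be a top eigenvector of $M(\xi_*)$ of norm $\sqrt n$. With high probability its overlap exceeds a positive constant.
\end{theorem}

\section{Related work}\label{sec:related}

Without covariates, the threshold is due to Mossel, Neeman and Sly \cite{MNS15,MNS18} and Massouli\'e \cite{Mas14}. The proof of Theorem \ref{thm:source} in \cite{DMMS18} first treats the Gaussian model, using a second moment bound, two Gaussian process comparisons, and the eigenvalue and eigenvector asymptotics of deformed Wigner matrices. It then passes to the graph by Lindeberg interpolation and the I-MMSE identity. Ma and Nandy \cite{MN23} extend the threshold to several networks of diverging degree, again by Gaussian approximation.

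The closest result to Theorem \ref{thm:main} is that of Lu and Sen \cite{LS23}, who established the threshold for every $d>1$, with recovery measured by expected overlap. They analyze self-avoiding walks that mix edges and covariates, and apply the projection and rounding method of Hopkins and Steurer \cite{HS17}. Multilayer extensions appear in \cite{CNS22,GHL26}. Le Minh \cite[Proposition 1]{LeM} treats a heterogeneous model in which the graph alone is below its threshold, and obtains both the critical case and recovery with high probability. The location of the threshold is thus known, and our contribution is the proof. Our estimator takes exponential time and its constant $\eps$ is small. Theorem \ref{thm:source} makes no claim on either point; for a polynomial-time algorithm see \cite{GHL26}.

Several of our ingredients have precedents. The two-type linear recursion below is the one derived heuristically in \cite[Section 4]{DMMS18}. That linear updates amplify arbitrarily weak information is the principle behind the Kesten--Stigum bound and robust reconstruction \cite{KS66,JM04}. It has been applied to block models with a few revealed labels \cite{KMS16,CLR16}. Deleting nodes to gain independence is the idea of the cavity method; see \cite{MNS16,BHX23} for rigorous uses. Our recursion over sets of blocks is the dynamic program of color coding \cite{AYZ95}. In \cite{HS17,GHL26} color coding serves to compute sums over walks, whereas here the recursion also carries the analysis. Validation on held-out data is used for block models in \cite{HS17,DHSS25}.

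The impossibility proof is a standard argument, included for completeness. It combines the second moment computation of \cite{DMMS18}, the truncation of $\|u\|$ in \cite{LS23}, and a passage to posterior overlaps as in \cite{BMNN16}. For Theorem \ref{thm:spectral} we keep the optimization problem and the upper comparison of \cite{DMMS18}. We replace their lower bound by a construction modeled on the tridiagonalization of Gaussian matrices \cite{Tro84,BV13}.

\section{Message passing: algorithm and density evolution}\label{sec:mp}

In this section $\kappa>1$. We first put the two sources of data into one matrix. A \emph{node} is one of the $n$ vertices $i$ or one of the $p$ features $a$. If $\mu=0$ we discard the features. The hidden values of the nodes are $s_i=v_i$ and $s_a=\sqrt p\,u_a$. Define a symmetric matrix $W$, indexed by nodes, by
\[
W_{ij}=\frac{\lambda}{\sqrt d}\Big(A^G_{ij}-\frac dn\Big)\quad(i\ne j),\qquad
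W_{ia}=\sqrt{\frac{\mu p}{n}}\,B_{ai},
\]
with zeros on the diagonal and between features. In the Gaussian model take $W_{ij}=\lambda A_{ij}$ instead. Let $J_{ij}=\lambda^2/n$, $J_{ia}=J_{ai}=\mu/n$ and $J_{aa'}=0$. Given $s$, the entries of $W$ at distinct unordered pairs of nodes are independent, and for $\alpha\ne\beta$,
\begin{align}\label{eq:W}
\E W_{\alpha\beta}=J_{\alpha\beta}s_\alpha s_\beta,\qquad
\Var W_{\alpha\beta}\le J_{\alpha\beta}(1+\theta_{\alpha\beta}s_\alpha s_\beta)\le2J_{\alpha\beta}.
\end{align}
Here $\theta_{\alpha\beta}=\lambda/\sqrt d$ for two vertices in the graph model, and $\theta_{\alpha\beta}=0$ otherwise. Each centered entry of $W$ is either Gaussian or bounded by $1$ in absolute value.

Let $\rho$ be the positive solution of $\rho=\lambda^2+\mu^2/(\gamma\rho)$. The assumption $\kappa>1$ says exactly that $\rho>1$. Put $w_i=1$, $w_a=\mu/\rho$ and $\bar w=\max_\alpha w_\alpha$.

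Fix a large integer $K$. For $k\in[K]$, the \emph{block} $V_k$ consists of the vertices and features whose index is $k$ modulo $K$. Write $V_T=\bigcup_{k\in T}V_k$. By the choice of $\rho$ and $w$, if $|T|=j$ then
\begin{align}\label{eq:perron}
\sum_{\beta\in V_T}J_{\alpha\beta}w_\beta=r_jw_\alpha+o(1),\qquad r_j=\frac{\rho j}{K}.
\end{align}
Let $j_0=\lceil K/\sqrt\rho\,\rceil$, so that $r_j\ge\sqrt\rho$ for $j\ge j_0$. We take $K$ large enough that $j_0<K$. The estimator has one more constant $\tau\ge1$ and three steps.

\begin{enumerate}
\item \emph{Guess.} Let $S$ consist of the vertices $i\le n/K^5$ and the features $a\le p/K^5$. For each $z\in\{\pm1\}^S$, put $x^0_\alpha=K^5w_\alpha z_\alpha/\nu_\alpha$ on $S$ and $x^0_\alpha=0$ elsewhere. Here $\nu_i=1$ and $\nu_a=\sqrt{2/\pi}$ are the prior means of $|s_\alpha|$.

\item \emph{Amplify.} For $T\subseteq[K]$ with $|T|=j_0$, let $x^T$ be the restriction of $x^0$ to $V_T$. For larger $T$, define $x^T\in\mathbb R^{V_T}$ by
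\begin{align}\label{eq:update}
x^T_\alpha=\frac1{r_{|T|-1}}\sum_{\beta\in V_{T\setminus\{k\}}}W_{\alpha\beta}\,x^{T\setminus\{k\}}_\beta\qquad(k\in T,\ \alpha\in V_k).
\end{align}
Let $H=V_K$. The \emph{candidate} $y(z)\in[-1,1]^H$ is the restriction of $x^{[K]}/\tau$ to $H$, with each coordinate clipped to $[-1,1]$.

\item \emph{Select.} Let $\hy$ be a candidate that maximizes $\Psi(y)=\frac12\sum_{\alpha,\beta\in H}W_{\alpha\beta}y_\alpha y_\beta$. Keep its vertex coordinates, extend by zero to $[n]$, and rescale to norm $\sqrt n$. This is $\hv$. (If the vector is zero, choose $\hv$ arbitrarily.)
\end{enumerate}

By induction on $|T|$,
\begin{align}\label{eq:reads}
\text{$x^T$ depends only on $z$ and on entries of $W$ joining two different blocks of $T$.}
\end{align}
So, given $s$, each update \eqref{eq:update} multiplies a vector by entries independent of it, and the score $\Psi$ is independent of the whole list of candidates.

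For the analysis, split each block into \emph{cells}, one holding its vertices and one its features. Write $\av_C$ for the average over a cell $C$, and $w_C,\nu_C$ for the values of $w,\nu$ on $C$. Products of vectors are coordinatewise. Realize $(s_i)$ and $(s_a)$ as initial segments of two infinite i.i.d.\ sequences. By the strong law of large numbers, almost surely every cell satisfies
\begin{align}\label{eq:lln}
\av_C(s)\to0,\quad \av_C(s^2)\to1,\quad \av_C(s^4)\le3+o(1),\quad \av_C(|s|\mathbf 1_S)\to K^{-5}\nu_C .
\end{align}
\emph{Throughout the analysis of the estimator we condition on such an $s$.} By bounded convergence, conclusions that hold with high probability given $s$ also hold unconditionally.

\begin{definition}
A random vector $x$, indexed by a union of blocks, is \emph{$D$-good} if every cell $C$ in its domain satisfies
\[
\av_C(sx)=w_C+o_P(1),\qquad \av_C(x^2)\le Dw_C+o_P(1),\qquad \E\av_C(x^4)=O(1).
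\]
\end{definition}

The next lemma is the only form of density evolution we need. An update preserves the signal and divides the old second moment by $r_j$, at a fixed additive cost.

\begin{lemma}\label{lem:step}
Let $|T|=j\ge1$ and $k\notin T$. Suppose that $x\in\mathbb R^{V_T}$ is $D$-good and independent of the submatrix $W_{V_k,V_T}$. Then $x'=r_j^{-1}W_{V_k,V_T}\,x$ is $(\bar w+D/r_j)$-good.
\end{lemma}

The correct guess is $z^*=(\operatorname{sgn}s_\alpha)_{\alpha\in S}$. It starts with $D$ of order $K^5$, and there are order $K$ updates. The initial noise is therefore forgotten.

\begin{lemma}\label{lem:candidate}
There are $\tau\ge1$ and $K_0$, depending only on $(\lambda,\mu,\gamma)$, such that for every fixed $K\ge K_0$, with high probability,
\[
\av_C\big(s\,y(z^*)\big)\ge\frac{w_C}{2\tau}\qquad\text{for each cell $C\subseteq H$.}
\]
\end{lemma}

\section{Proof overview}\label{sec:overview}

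Above the threshold, Lemma \ref{lem:candidate} supplies a candidate whose expected score is at least of order $n/K^2$. A deviation of that order in a single score has probability $\exp(-\Omega(n/K^4))$. There are only $\exp(O(n/K^5))$ candidates. For large $K$ the winner must therefore have a large expected score, and this forces it to correlate with $v$.

At and below the threshold, we show that a sample from the posterior is nearly orthogonal to the truth.

\begin{lemma}\label{lem:posterior}
Let $\kappa\le1$. Draw $v'$ from the conditional law of $v$ given the data, conditionally independently of $v$. Then $\<v,v'\>/n\to0$ in probability.
\end{lemma}

For Theorem \ref{thm:spectral}, the normalized eigenvector maximizes
\[
\Phi(x)=\<x,Ax\>+b\|Bx\|
\]
over the unit sphere. Put $c=\sqrt{4+b^2\gamma}$. The first part of the next lemma says that $\Phi$ can noticeably exceed $c+b$ only at vectors correlated with $v$. The second part implies that it does exceed $c+b$ when $\kappa>1$.

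\begin{lemma}\label{lem:value}
Consider the Gaussian model with $\lambda>0$.
\begin{enumerate}
\item[(i)] Uniformly over unit vectors $x$, we have $\Phi(x)\le c+b+(\lambda+b\sqrt\mu)\,|\<x,v\>|/\sqrt n+o_P(1)$.
\item[(ii)] For all $\alpha\in(0,1)$ and $\beta\in[0,1)$,
\[
\max_{\|x\|=1}\Phi(x)\ge\lambda\alpha^2+b\sqrt\mu\,\alpha\beta+c\sqrt{1-\alpha^2}+b\sqrt{1-\beta^2}-o_P(1).
\]
\end{enumerate}
\end{lemma}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We deduce the theorem from Lemmas \ref{lem:candidate} and \ref{lem:posterior}, and then prove Lemmas \ref{lem:step}--\ref{lem:posterior}.

\begin{proof}[Proof of part (i)]
Let $\Gamma$ be the conditional expectation of $vv^\sT$ given the data. Then $\E\|\Gamma\|_F^2=\E\<v,v'\>^2=o(n^2)$ by Lemma \ref{lem:posterior}. Hence every estimator, even a randomized one, satisfies
\[
\E\<\hv,v\>^2=\E\<\hv,\Gamma\hv\>\le n\,\E\|\Gamma\|_F=o(n^2).\qedhere
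\]
\end{proof}

\begin{proof}[Proof of part (ii)]
Condition on $s$ satisfying \eqref{eq:lln}. Take $\tau$ and $K_0$ from Lemma \ref{lem:candidate}, and put
\[
\Lambda=1+\lambda^2+\frac{2\mu}\gamma,\qquad \delta=\frac1{32\tau^2K^2}.
\]
Fix $K\ge K_0$ so large that $(1+1/\gamma)K^{-5}<\delta^2/(4\Lambda)$. None of these constants depends on $d$.

Consider a deterministic $y\in[-1,1]^H$. Let $X(y)=\frac1n\sum_{i\in H}v_iy_i$ and $Y(y)=\frac1n\sum_{a\in H}s_ay_a$, the sums being over vertices and features respectively. By \eqref{eq:W}, uniformly in $y$,
\[
\E\Psi(y)=n\psi(y)+O(1),\qquad \psi(y)=\frac{\lambda^2}2X(y)^2+\mu X(y)Y(y).
\]
A centered variable $\zeta$ that is Gaussian or bounded by $1$ satisfies $\E e^{t\zeta}\le e^{t^2\Var\zeta}$ for $|t|\le1$. The independent terms $W_{\alpha\beta}y_\alpha y_\beta$ of $\Psi(y)$, one for each unordered pair, have total variance at most $\sum_{\alpha,\beta}J_{\alpha\beta}\le\Lambda n$ for large $n$. Chernoff's bound with $t=\delta/(2\Lambda)$ gives
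\[
\P\big(|\Psi(y)-\E\Psi(y)|>\delta n\big)\le2e^{-\delta^2n/(4\Lambda)}.
\]
There are at most $2^{(n+p)/K^5}$ candidates, and by \eqref{eq:reads} they are jointly independent of $W_{H,H}$. Condition on them and take a union bound. By the choice of $K$, with high probability
\begin{align}\label{eq:uniform}
|\Psi(y(z))-n\psi(y(z))|\le\delta n+O(1)\qquad\text{for all }z.
\end{align}

By Lemma \ref{lem:candidate}, with high probability the candidate $y^*=y(z^*)$ has
\[
X(y^*)\ge\frac{1-o(1)}{2\tau K},\qquad Y(y^*)\ge\frac{\mu}{\gamma\rho}\cdot\frac{1-o(1)}{2\tau K}.
\]
Since $\lambda^2+\mu^2/(\gamma\rho)=\rho>1$, this gives $\psi(y^*)\ge1/(8\tau^2K^2)=4\delta$. As $\Psi(\hy)\ge\Psi(y^*)$, \eqref{eq:uniform} yields $\psi(\hy)\ge\delta$. Finally, $|X|\le1$ and $|Y|\le1/\gamma+o(1)$ by \eqref{eq:lln}, so $\psi\le\Lambda|X|$. Thus $|X(\hy)|\ge\delta/\Lambda$. The rescaling to norm $\sqrt n$ multiplies by a factor of at least one, so $\hv$ has overlap at least $\eps=\delta/\Lambda$.
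\end{proof}

If labels in $\{\pm1\}$ are wanted, draw independent signs with means $\hy_i$ for $i\in H$ and $0$ elsewhere. Their overlap is $|X(\hy)|+o_P(1)$.

\subsection{Proof of Lemma \ref{lem:step}}

Write $r=r_j$ and fix a cell $C\subseteq V_k$. Given $x$, the coordinates $x'_\alpha$ for $\alpha\in C$ are independent, because they use disjoint sets of entries of $W$. By \eqref{eq:W}, their conditional means and variances satisfy
\[
m_\alpha=\frac{s_\alpha}r\sum_{\beta\in V_T}J_{\alpha\beta}s_\beta x_\beta,\qquad
\sigma_\alpha^2\le\frac1{r^2}\sum_{\beta\in V_T}J_{\alpha\beta}x_\beta^2+\frac{s_\alpha}{r^2}\sum_{\beta\in V_T}J_{\alpha\beta}\theta_{\alpha\beta}s_\beta x_\beta^2 .
\]
The coefficients $J_{\alpha\beta}$ and $\theta_{\alpha\beta}$ depend only on the cells of $\alpha$ and $\beta$, so the three sums do not depend on $\alpha\in C$. By \eqref{eq:perron} and the goodness of $x$, the first sum is $rw_C+o_P(1)$ and the second is at most $Drw_C+o_P(1)$. The third is bounded in absolute value by the second, since $|\theta_{\alpha\beta}s_\beta|\le1$. Using $\av_C(s^2)\to1$ and $\av_C(s)\to0$, we obtain
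\begin{align}\label{eq:means}
\begin{split}
\E[\av_C(sx')\mid x]&=\av_C(sm)=w_C+o_P(1),\\
\E[\av_C(x'^2)\mid x]&=\av_C(m^2+\sigma^2)\le(\bar w+D/r)\,w_C+o_P(1).
\end{split}
\end{align}

It remains to bound fourth moments. Let $Q=\frac1n\sum_\beta x_\beta^4$, so that $\E Q=O(1)$. H\"older's inequality and \eqref{eq:lln} give $m_\alpha^4=O(s_\alpha^4Q)$ and $\sigma_\alpha^4=O(Q)$. Independent centered variables satisfy $\E(\sum\zeta_\beta)^4\le3(\sum\E\zeta_\beta^2)^2+\sum\E\zeta_\beta^4$, and the centered entries of $W$ have fourth moments $O(1/n)$. Therefore $\E[(x'_\alpha-m_\alpha)^4\mid x]=O(Q)$, and
\[
\E[\av_C(x'^4)\mid x]=O(Q).
\]
This proves the third condition of goodness. By independence, it also bounds the conditional variances of both $\av_C(sx')$ and $\av_C(x'^2)$ by
\[
\frac1{|C|}\,\E[\av_C(s^4+x'^4)\mid x]=O\Big(\frac{1+Q}n\Big).
\]
Chebyshev's inequality and \eqref{eq:means} give the first two conditions. \qed

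\subsection{Proof of Lemma \ref{lem:candidate}}

Take $z=z^*$, which is deterministic given $s$. By \eqref{eq:lln} and $\nu_C^{-2}\le2$, the vector $x^0$ is $2K^5\bar w$-good. By \eqref{eq:reads}, Lemma \ref{lem:step} applies to each of the finitely many updates \eqref{eq:update}. Each increase of $|T|$ thus replaces $D$ by at most $\bar w+D/\sqrt\rho$. Hence $x=x^{[K]}$ is good with constant
\[
\frac{\bar w}{1-\rho^{-1/2}}+2K^5\bar w\,\rho^{-(K-j_0)/2}.
\]
Since $K-j_0$ grows linearly in $K$, this is at most $D_*=1+\bar w/(1-\rho^{-1/2})$ for all $K\ge K_0(\lambda,\mu,\gamma)$.

Let $y=y(z^*)$. Coordinatewise on $H$, Young's inequality gives
\[
|sx-\tau sy|\le|s|\,|x|\,\mathbf 1_{|x|>\tau}\le\tau^{-1/2}|s|\,|x|^{3/2}\le\tau^{-1/2}(s^4+x^2).
\]
Therefore $\tau\av_C(sy)\ge w_C-\tau^{-1/2}(3+D_*w_C)-o_P(1)$. Any $\tau$ with $\sqrt\tau>2D_*+6/\min_\alpha w_\alpha$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:posterior}}

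Write $\omega=(v,u)$, with prior $\pi$, and let $\omega'=(v',u')$ be a posterior sample. Put $R=\<v,v'\>/n$. Let $\P_0$ be the law of the data when $\lambda=\mu=0$. Let $L_\omega$ be the density of the data given $\omega$ with respect to $\P_0$, and let $L=\int L_\omega\,\pi(\de\omega)$.

The triple consisting of $\omega$, $\omega'$ and the data has density $L_\omega L_{\omega'}/L$ with respect to $\pi\otimes\pi\otimes\P_0$. Also $\P(L\le1/n)=\E_0[L\mathbf 1_{L\le1/n}]\le1/n$. So for any set $E$ of pairs,
\begin{align}\label{eq:change}
\P\big((\omega,\omega')\in E\big)\le\frac1n+n\int_E\E_0[L_\omega L_{\omega'}]\,\pi(\de\omega)\,\pi(\de\omega').
\end{align}
Fix $\eta>0$ and take $E=\{|R|\ge\eta,\ \|u\|^2\le1+n^{-1/4}\}$. The condition on $u$ holds with high probability, so it suffices to show that the integral is exponentially small.

The expectation $\E_0[L_\omega L_{\omega'}]$ factors over the entries of the data. The graph contributes
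\[
\prod_{i<j}\Big(1+\frac{\lambda^2v_iv_jv'_iv'_j}{n-d}\Big)\le\exp\Big(\frac{\lambda^2n^2R^2}{2(n-d)}\Big).
\]
A Gaussian entry with variance $\sigma^2$ and means $m,m'$ under $\omega,\omega'$ contributes $e^{mm'/\sigma^2}$. Thus $A$ contributes $\exp(\lambda^2nR^2/2)$ in the Gaussian model, and $B$ contributes $\exp(\mu pR\<u,u'\>)$ in both models. The set $E$ does not constrain $u'$, and integrating over $u'$ turns the last factor into $\exp(\mu^2pR^2\|u\|^2/2)$. Since $\kappa\le1$, the integral in \eqref{eq:change} is at most
\[
e^{o(n)}\,\E_{\pi\otimes\pi}\big[e^{nR^2/2}\,\mathbf 1_{|R|\ge\eta}\big].
\]
Under $\pi\otimes\pi$, $R$ is an average of $n$ independent uniform signs. By Chernoff's bound it takes each of its $n+1$ values $r$ with probability at most $e^{-nI(r)}$, where
\[
I(r)=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)=\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)}\ge\frac{r^2}2+\frac{r^4}{12}.
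\]
The integral is therefore at most $(n+1)\exp(o(n)-n\eta^4/12)$. \qed

\section{Proof of Theorem \ref{thm:spectral}}\label{app:spectral}

We first check that $\hx=\hv/\sqrt n$ maximizes $\Phi$ on the unit sphere. This is clear if $\mu=0$, so let $\mu>0$. Then $\lambda_{\max}(M(\xi))$ diverges as $\xi\to0$ and as $\xi\to\infty$, so $\xi_*$ exists.

Real symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two. The sum of this set and the line $\mathbb R B^\sT B$ has Lebesgue measure zero, and $A$ has a density given $B$. So almost surely every $M(\xi)$ has simple spectrum. Differentiating the top eigenvalue at $\xi_*$ gives $\<\hx,M'(\xi_*)\hx\>=0$, that is, $\xi_*=b\|B\hx\|$. For every unit vector $x$, the inequality of arithmetic and geometric means now gives
\[
\Phi(x)\le\<x,M(\xi_*)x\>\le\<\hx,M(\xi_*)\hx\>=\Phi(\hx).
\]

Apply Lemma \ref{lem:value}(ii) with $\beta=\sqrt\mu\,\alpha$ and $\alpha$ small. Since $\lambda+b\mu/2=\kappa/\lambda$ and $c/2=\sqrt\kappa/\lambda$, the constant in that bound is
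\[
c+b+\frac{\kappa-\sqrt\kappa}{\lambda}\,\alpha^2+O(\alpha^4).
\]
For $\kappa>1$ we can fix $\alpha$ so that this equals $c+b+\Delta$ with $\Delta>0$. By Lemma \ref{lem:value}(i), the overlap of $\hv$ is then at least $\Delta/(\lambda+b\sqrt\mu)-o_P(1)$. \qed

\subsection{Proof of Lemma \ref{lem:value}: the upper bound}

We use two standard facts about continuous centered Gaussian processes on a compact set. If $\E(X_t-X_{t'})^2\le\E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\E\max X\le\E\max Y$ (Sudakov--Fernique, \cite[Theorem 2.2.3]{AT07}). Also $\Var(\max X)\le\max_t\Var X_t$ \cite[Theorem 5.8]{BLM13}.

With $e_0=v/\sqrt n$ and $f_0=u/\|u\|$, write
\begin{align}\label{eq:split}
A=\lambda e_0e_0^\sT+A_0,\qquad B=\sqrt\mu\,\|u\|f_0e_0^\sT+B_0 .
\end{align}
For unit vectors $x,y$ let $X(x,y)=\<x,A_0x\>+b\<y,B_0x\>$. Then
\[
\Phi(x)\le\max X+(\lambda+b\sqrt\mu\,\|u\|)\,|\<x,e_0\>|,
\]
and $\|u\|=1+o_P(1)$. With $r=\<x,x'\>$ and $r'=\<y,y'\>$,
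\[
\E\big(X(x,y)-X(x',y')\big)^2=\frac{4(1-r^2)}n+\frac{2b^2(1-rr')}p\le2\Big(\frac4n+\frac{b^2}p\Big)(1-r)+\frac{2b^2}p(1-r').
\]
The right side is the increment variance of $(4/n+b^2/p)^{1/2}\<g,x\>+bp^{-1/2}\<g',y\>$, where $g,g'$ are independent standard Gaussian vectors. Hence $\E\max X\le c+b+o(1)$. Since $\Var(\max X)=O(1/n)$, part (i) follows. \qed

\subsection{Proof of Lemma \ref{lem:value}: the lower bound}

We construct unit vectors $x,y$ and use $\Phi(x)\ge\<x,Ax\>+b\<y,Bx\>$.

\emph{Coefficients.} Starting from $\alpha_0=\alpha$ and $\beta_0=\beta$, define
\[
h_k=\sqrt{4\alpha_k^2+b^2\gamma\beta_k^2},\qquad \alpha_{k+1}=\sqrt{1-\alpha^2}\;\frac{h_k}c,\qquad \beta_{k+1}=\sqrt{1-\beta^2}\;\alpha_k .
\]
The vectors $q_k=(\alpha_k^2,\beta_k^2)^\sT$ satisfy $q_{k+1}=Pq_k$, where $P$ is a nonnegative matrix with row sums $1-\alpha^2$ and $1-\beta^2$, and $P_{22}=0$. Both row sums of $P^2$ are less than one, so $P^k\to0$. Since $q_0=(I-P)(1,1)^\sT$, the series $\sum_kq_k$ telescopes to $(1,1)^\sT$. Consequently
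\begin{align}\label{eq:series}
\begin{split}
\sum_{k\ge0}(\alpha_{k+1}h_k+b\beta_{k+1}\alpha_k)
&=\frac{c}{\sqrt{1-\alpha^2}}\sum_{k\ge1}\alpha_k^2+\frac b{\sqrt{1-\beta^2}}\sum_{k\ge1}\beta_k^2\\
&=c\sqrt{1-\alpha^2}+b\sqrt{1-\beta^2}.
\end{split}
\end{align}

\emph{Directions.} Start from $e_0,f_0$ in \eqref{eq:split}. Put $g_k=2\alpha_kAe_k+b\beta_kB^\sT f_k$, and let $e_{k+1}$ be the normalized component of $g_k$ orthogonal to $e_0,\dots,e_k$. Let $f_{k+1}$ be the normalized component of $Be_k$ orthogonal to $f_0,\dots,f_k$.

Let $\mathcal F_k$ be generated by $u$, $v$ and the vectors $Ae_j,Be_j,B^\sT f_j$ for $j<k$. It determines $e_0,\dots,e_k$ and $f_0,\dots,f_k$. Given $\mathcal F_k$, the compressions of $A_0$ and $B_0$ to the orthogonal complements of $\{e_j\}_{j<k}$ and $\{f_j\}_{j<k}$ are independent centered Gaussian matrices of the original type, with the original entry variances. This follows by induction from orthogonal invariance. Indeed, in $\mathcal F_k$-measurable bases of the complements that begin with $e_k$ and $f_k$, passing to $\mathcal F_{k+1}$ reveals only the first rows and columns.

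For fixed $k$, the component of $g_k$ that defines $e_{k+1}$ therefore has $n-k-1$ independent centered Gaussian coordinates of variance $4\alpha_k^2/n+b^2\beta_k^2/p$. The component of $Be_k$ that defines $f_{k+1}$ has $p-k-1$ such coordinates of variance $1/p$. The noise in the corner entries has variance $O(1/n)$. So, in probability,
\begin{align}\label{eq:entries}
\begin{aligned}
\<e_{k+1},g_k\>&\to h_k,&\qquad \<f_{k+1},Be_k\>&\to1,\\
\<e_k,Ae_k\>&\to\lambda\mathbf 1_{k=0},&\qquad \<f_k,Be_k\>&\to\sqrt\mu\,\mathbf 1_{k=0}.
\end{aligned}
\end{align}

\emph{Value.} Fix $m\ge1$. Let $\tilde\alpha_k=\alpha_k$ and $\tilde\beta_k=\beta_k$ for $k<m$. Choose $\tilde\alpha_m\ge\alpha_m$ and $\tilde\beta_m\ge\beta_m$ so that $x=\sum_{k\le m}\tilde\alpha_ke_k$ and $y=\sum_{k\le m}\tilde\beta_kf_k$ are unit vectors. Expanding,
\begin{align*}
\<x,Ax\>+b\<y,Bx\>&=\sum_{k\le m}\big(\tilde\alpha_k^2\<e_k,Ae_k\>+b\tilde\alpha_k\tilde\beta_k\<f_k,Be_k\>\big)\\
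&\quad+\sum_{k<l\le m}\big(\tilde\alpha_l\<e_l,g_k\>+b\tilde\beta_l\alpha_k\<f_l,Be_k\>\big).
\end{align*}
By construction, only the terms with $l=k+1$ survive in the second sum. By \eqref{eq:entries}, the total is at least
\[
\lambda\alpha^2+b\sqrt\mu\,\alpha\beta+\sum_{k<m}(\alpha_{k+1}h_k+b\beta_{k+1}\alpha_k)-o_P(1).
\]
Since $m$ is arbitrary, \eqref{eq:series} proves part (ii). \qed

\end{document}
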